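\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\fro}[1]{\left\|#1\right\|_{\mathrm F}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calS}{\mathcal{S}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{Stable Matrix Recovery from Continuous Nonlinear Measurements:\\
The Optimal Sample Complexity Is Asymptotic to $3nr$ for $r=o(n)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
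\maketitle

\begin{abstract}
All real $n\times n$ matrices of rank at most $r\le n/2$ can be recovered from $4nr-4r^2$ generic linear measurements. This paper asks how many measurements are needed when they may be arbitrary continuous functions of the matrix. For $n_1\times n_2$ matrices with $2r\le n_1\le n_2$ and $r=o(n_2)$, the answer is $(1+o(1))\,r(2n_1+n_2)$, or about $3nr$ in the square case.

For all $2r\le n_1\le n_2$, we construct a bi-Lipschitz operator with $r(2n_1+n_2)-r(3r-1)/2$ measurements. With $(1+\gamma)\,r(2n_1+n_2)$ measurements, the Lipschitz constants depend only on $\gamma$. Conversely, every continuous injective operator needs $r(2n_1+n_2)-O(r^2\log(n_2/r))$ measurements. Our count is exactly optimal for infinitely many rectangular sizes at every rank, and for infinitely many square sizes at rank one. For example, rank-one matrices of size $n=2^t+1\geq 3$ need exactly $3n-1$ continuous measurements, whereas they are known to need $4n-4$ linear ones.
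\end{abstract}

\section{Introduction}

A real $n\times n$ matrix of rank $r$ has about $2nr$ degrees of freedom. Distinguishing all such matrices by one measurement operator takes more numbers than that. Eldar, Needell and Plan \cite{ENP} showed that $4nr-4r^2$ generic linear measurements suffice. Xu \cite{Xu} proved that no linear operator does better when $n=2^t+r$, and found an operator that saves one measurement when $n=4$ and $r=1$. Building on work of Riegler, Stotz and B\"olcskei \cite{RSB}, Li, Lee and Bresler \cite{LLB} showed that essentially the generic count also gives stability against noise.

The definition of stability in \cite{LLB} makes sense for any measurement operator, and that paper ends with a heading on nonlinear operators under which no result is given. This suggests a basic question: is the factor between $2nr$ and $4nr$ a property of low-rank matrices, or a cost of measuring them linearly? Equivalently, what is the shortest code from which every low-rank matrix can be recovered, if the encoder is only required to be continuous?

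In several neighboring problems, nonlinearity gains little or nothing. For $s$-sparse vectors of length greater than $2s$, the van Kampen--Flores argument \cite{Mat} shows that $2s$ continuous measurements are necessary, and $2s$ linear ones suffice. For i.i.d.\ discrete-continuous mixtures, Wu and Verd\'u \cite{WV} found the same threshold for linear and nonlinear encoders. In quantum tomography and phase retrieval, nonembedding theorems nearly match the generic linear counts \cite{KVW,WX}.

We show that general low-rank matrices behave differently. For $2r\le n_1\le n_2$, our contributions are as follows.
\begin{enumerate}
\item[(i)] Generic linear measurements of the pair $\bigl((XX^T)^{1/2},\,\beta X\bigr)$, with a small weight $\beta$, give Lipschitz stable recovery from $r(2n_1+n_2)-r(3r-1)/2$ numbers. Oversampling $r(2n_1+n_2)$ by any fixed factor makes the constants independent of $n_1$, $n_2$ and $r$.
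\item[(ii)] No continuous operator improves the leading term when $r=o(n_2)$.
\item[(iii)] Under a parity condition, and provided that $r=1$ or $n_2\ge 2rn_1$, no continuous operator saves even one measurement. This covers infinitely many sizes for every $r$.
\end{enumerate}

The closest earlier result is due to Davis \cite{Davis10}. The rank-one matrices of unit norm form one of his projective product spaces. He showed that this manifold immerses in $\R^{2n_1+n_2-3}$ and gave lower bounds for its immersion dimension. Thus, for $r=1$, the leading term $2n_1+n_2$ was already visible in a local problem. Recovery requires global injectivity on a singular set, and stability requires quantitative control near matrices of every lower rank.

The probabilistic part of (i) follows the covering arguments of \cite{CP,LLB}. The proof of (ii) uses Euler classes in complex cobordism, as Astey \cite{Astey} and Davis \cite{Davis84} did for projective spaces. Obstructions based on divisibility by powers of two go back to Atiyah and Hirzebruch \cite{AH}, and were applied to homogeneous spaces in \cite{Wal}. The proof of (iii) is an antipodal argument in the style of van Kampen and Flores, applied to a family of matrices that passes through the singularities.

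\section{Problem Statement}

\subsection{Notations}
The norm $\norm{\cdot}_2$ is Euclidean for vectors and spectral for matrices. The Frobenius norm is $\fro{\cdot}$, and its closed unit ball is $\calB$. The least number of Frobenius balls of radius $\rho$ that cover a set $\Sigma$ is $N_\Sigma(\rho)$. The orthogonal projections onto a subspace $S$ and its complement are $\Pi_S$ and $\Pi_S^\perp$. We write $[H,W]$ for horizontal concatenation, and
\[
|X|=(XX^T)^{1/2}.
\]
The coefficient of $x^k$ in a series $f$ is $[x^k]f$. We set $\binom Nk=[x^k](1+x)^N$ for all integers $N$ and $k$. The exponent of $2$ in a nonzero integer is $\nu(\cdot)$.

\subsection{Matrix Recovery}
Throughout the paper, $r\ge1$ and $2r\le n_1\le n_2$. The constraint sets are
\[
\Omega=\{X\in\R^{n_1\times n_2}:\rank X\le r\},\qquad \Omega_\calB=\Omega\cap\calB .
\]
A \emph{measurement operator} is any continuous map $\calF:\Omega\to\R^m$. The task is to estimate $X_0\in\Omega$ from $\calF(X_0)+e$, where $e$ is noise. Two numbers appear repeatedly:
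\[
d=r(2n_1+n_2),\qquad d^\star=d-\frac{r(3r-1)}2 .
\]

\subsection{Stability}
The first of the following notions is taken from \cite{LLB}.

\begin{definition}~
\begin{enumerate}
\item \textbf{Uniform stability.} The operator $\calF$ is uniformly stable on $\Omega_\calB$ if, for every $\varepsilon>0$, there is $\delta>0$ such that any $X,X'\in\Omega_\calB$ with $\norm{\calF(X)-\calF(X')}_2\le\delta$ satisfy $\fro{X-X'}\le\varepsilon$.
\item \textbf{Lipschitz stability.} The operator $\calF$ is Lipschitz stable with constant $\kappa$ if $\fro{X-X'}\le\kappa\norm{\calF(X)-\calF(X')}_2$ for all $X,X'\in\Omega$.
\end{enumerate}
The optimal sample complexity $m^\star=m^\star(n_1,n_2,r)$ is the least $m$ for which some measurement operator is uniformly stable on $\Omega_\calB$.
\end{definition}

Our constructions have the second, stronger property. Under it, least squares over $\Omega$ has error at most $2\kappa\norm e_2$.

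Our lower bounds assume only injectivity. They apply to $m^\star$ because a uniformly stable operator is injective on $\Omega_\calB$, and composing it with $X\mapsto X/(1+\fro X)$ gives an operator that is injective on $\Omega$.

\section{Dimension and Covering Number of the Secant Set}\label{sec:secant}

For $\beta>0$, define the lifting and its set of unit secants by
\[
\Phi_\beta(X)=\bigl[\,|X|,\ \beta X\,\bigr]\in\R^{n_1\times(n_1+n_2)},\qquad
\calS_\beta=\left\{\frac{\Phi_\beta(X)-\Phi_\beta(X')}{\fro{\Phi_\beta(X)-\Phi_\beta(X')}}:\ X\ne X'\in\Omega\right\}.
\]
The Araki--Yamagami inequality \cite{AY} states that $\fro{|X|-|X'|}\le\sqrt2\fro{X-X'}$. Hence
\begin{equation}\label{eq:lift}
\beta\fro{X-X'}\le\fro{\Phi_\beta(X)-\Phi_\beta(X')}\le\sqrt{2+\beta^2}\,\fro{X-X'} .
\end{equation}

The lifting does not reduce the dimension of the secant set. For small $\beta$, however, it pushes that set close to a cone of lower dimension. If $|X|$ and $|X'|$ differ appreciably, the secant is dominated by its first block, which has about $2rn_1$ parameters. Otherwise, $X$ and $X'$ have nearly the same dominant column space $S$. About $rn_1$ parameters then describe $S$, another $rn_1$ describe its first-order motion, and $rn_2$ describe $X-X'$. So the longer side $n_2$ is counted only once.

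\begin{definition}
For an integer $0\le\ell<r$, the cone $\Sigma_\ell$ consists of all $[H,W]$, with $H\in\R^{n_1\times n_1}$ symmetric and $W\in\R^{n_1\times n_2}$, for which some subspace $S\subset\R^{n_1}$ of dimension $j\le r$ satisfies
\[
\Pi_S^\perp W=0,\qquad \rank\bigl(\Pi_S^\perp H\Pi_S^\perp\bigr)\le2(r+\ell-j).
\]
\end{definition}

The cone $\Sigma_0$ gives the exact count. The slack $\ell$ is used to make constants independent of $r$. The next three propositions are proved in Appendix \ref{app:secant}.

\begin{proposition}\label{pro:approx}
Let $0<\rho\le1$ and $0<\beta\le\frac{\rho^3}{8}\sqrt{(\ell+1)/r}$. Then every point of $\calS_\beta$ is within distance $\rho$ of $\Sigma_\ell\cap\calB$.
\end{proposition}

\begin{proposition}\label{pro:dim}
The cone $\Sigma_0$ is closed and semialgebraic, and $\dim\Sigma_0\le d^\star$.
\end{proposition}

\begin{proposition}\label{pro:cover}
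For $0<\rho\le1$, we have $N_{\Sigma_\ell\cap\calB}(\rho)\le(r+1)(27/\rho)^{d+2\ell(n_1+1)}$.
\end{proposition}

\section{Main Results}

\subsection{Sufficient Numbers of Measurements}
Given matrices $A_1,\dots,A_m\in\R^{n_1\times(n_1+n_2)}$, let $\calA(Y)=(\langle A_j,Y\rangle)_{j=1}^m$ and
\[
\calF_\beta=\calA\circ\Phi_\beta .
\]
This operator is positively homogeneous, and it is Lipschitz by \eqref{eq:lift}.

\begin{theorem}\label{thm:exactupper}
Let $2r\le n_1\le n_2$ and $m\ge d^\star$. For almost every $(A_j)_{j=1}^m$, the operator $\calF_\beta$ is Lipschitz stable for all sufficiently small $\beta>0$. The same holds with $A_j=a_jb_j^T$, for almost every $(a_j,b_j)_{j=1}^m$.
\end{theorem}

Here the admissible $\beta$ and the stability constant depend on $\calA$. Oversampling removes this dependence.

\begin{theorem}\label{thm:dimfree}
Let $2r\le n_1\le n_2$, $0<\gamma\le1$, $m\ge(1+\gamma)d$, and $\beta=e^{-75/\gamma}$. Suppose the entries of the $A_j$ are i.i.d.\ $N(0,1/m)$. With probability at least $1-2e^{-m}$,
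\[
e^{-99/\gamma}\fro{X-X'}\le\norm{\calF_\beta(X)-\calF_\beta(X')}_2\le9\fro{X-X'}\qquad\text{for all }X,X'\in\Omega .
\]
\end{theorem}

As in \cite{CDPW}, Lipschitz extension gives a guarantee that also covers modeling error.

\begin{corollary}\label{cor:model}
Let $2r\le n_1\le n_2$, $0<\gamma\le1$, $m\ge(1+\gamma)d$, and $\kappa=e^{99/\gamma}$. There are a $9$-Lipschitz encoder $\calF:\R^{n_1\times n_2}\to\R^m$ and a $\kappa$-Lipschitz decoder $\mathcal D:\R^m\to\R^{n_1\times n_2}$ such that, for every matrix $X_0$ and every $e$,
\[
\fro{\mathcal D(\calF(X_0)+e)-X_0}\le(9\kappa+1)\min_{X\in\Omega}\fro{X_0-X}+\kappa\norm e_2 .
\]
\end{corollary}

\subsection{Necessary Numbers of Measurements}

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ such that, for all $2r\le n_1\le n_2$, every continuous injective map $\calF:\Omega\to\R^m$ satisfies
\[
m\ge r(2n_1+n_2)-Cr^2\log_2(2n_2/r).
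\]
Consequently, $m^\star=(1+o(1))\,r(2n_1+n_2)$ as $r/n_2\to0$.
\end{theorem}

For suitable sizes, even the lower-order terms of $d^\star$ are necessary.

\begin{theorem}\label{thm:exactlower}
Let $2r\le n_1\le n_2$, and suppose that $r=1$ or $n_2\ge2rn_1$. If the integer
\[
\Delta=\det\left[\binom{j-n_1-n_2}{n_1-1-i-j}\right]_{0\le i,j<r}
\]
is odd, then every continuous injective map $\calF:\Omega\to\R^m$ has $m\ge d^\star$. Hence $m^\star=d^\star$.
\end{theorem}

\begin{corollary}\label{cor:sizes}
The equality $m^\star=d^\star$ holds in both of the following cases:
\begin{enumerate}
\item $r=1$ and $n_1=n_2=2^t+1$, with $t\ge1$.
\item $r$ is arbitrary, $n_1=2^t+r$ with $2^t\ge2r$, $n_2\ge2rn_1$, and $n_2\equiv-r\pmod{2^{t+1}}$.
\end{enumerate}
\end{corollary}

Table \ref{tab:summary} compares these results with the linear theory. When $n=2^t+r>(5r+1)/2$, Theorem \ref{thm:exactupper} uses strictly fewer measurements than any injective linear operator.

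\begin{table}[htbp]
\renewcommand{\arraystretch}{1.3}
\centering
\begin{tabular}{lcc}
\hline
Operator & Sufficient & Necessary\\
\hline
Linear \cite{ENP,Xu} & $4nr-4r^2$ & $4nr-4r^2$, if $n=2^t+r$\\
Continuous & $3nr-r(3r-1)/2$ & $3nr-Cr^2\log_2(2n/r)$\\
\hline
Linear, $r=1$, $n=2^t+1$ \cite{Xu} & $4n-4$ & $4n-4$\\
Continuous, $r=1$, $n=2^t+1$ & $3n-1$ & $3n-1$\\
\hline
\end{tabular}
\caption{Measurement counts for real $n\times n$ matrices of rank at most $r\le n/2$. Here $t\ge1$.}
\label{tab:summary}
\end{table}

The lack of smoothness of $|X|$ is essential. Suppose that a Lipschitz stable $\calF$ is the restriction of a map that is differentiable at $0$. Apply the stability inequality to $sX$ and $sX'$, and let $s\to0$. It follows that the derivative at $0$ is a linear operator that is injective on $\Omega$. Such an $\calF$ therefore cannot improve on the best linear count.

\section{Proofs of Main Results}

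\subsection{Proofs of the Upper Bounds}

We start with a standard dimension count.

\begin{lemma}\label{lem:generic}
Let $\Sigma$ be a semialgebraic cone of matrices or vectors, and let $m\ge\dim\Sigma$. For almost all $(A_j)_{j=1}^m$, the kernel of $\calA$ contains no nonzero point of $\Sigma$. The same holds with $A_j=a_jb_j^T$, for almost all $(a_j,b_j)_{j=1}^m$.
\end{lemma}

\begin{proof}
For fixed $Y\ne0$, each equation $\langle A_j,Y\rangle=0$ is a nontrivial polynomial condition on the parameters of $A_j$. So $\calA(Y)=0$ has codimension at least $m$ in parameter space. The unit vectors of $\Sigma$ form a semialgebraic set of dimension at most $m-1$. The bad parameters therefore form a semialgebraic set of positive codimension.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exactupper}]
By Proposition \ref{pro:dim}, Lemma \ref{lem:generic} and compactness, for almost every $\calA$ there is $c>0$ with $\norm{\calA(Y)}_2\ge c\fro Y$ on $\Sigma_0$. Choose $\rho\in(0,1)$ with $c(1-\rho)-\norm\calA\rho\ge c/2$, where $\norm\calA$ is the operator norm. If $\beta\le\rho^3/(8\sqrt r)$, Proposition \ref{pro:approx} gives $\norm{\calA(Y)}_2\ge c/2$ on $\calS_\beta$. By \eqref{eq:lift}, $\calF_\beta$ is Lipschitz stable with constant $2/(c\beta)$.
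\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dimfree}]
We first bound $\calA$ from above. The unit matrices of rank at most $4r$ in $\R^{n_1\times(n_1+n_2)}$ have Gaussian width
\[
w\le\sqrt{4r}\,\bigl(\sqrt{n_1}+\sqrt{n_1+n_2}\bigr)\le2\sqrt{2d}.
\]
By the Chevet--Gordon inequality \cite{Gordon}, the supremum of $\norm{\calA(Y)}_2$ over these matrices has mean at most $1+w/\sqrt m\le1+2\sqrt2$. By Gaussian concentration, it exceeds its mean by $\sqrt2$ with probability at most $e^{-m}$. Outside that event,
\begin{equation}\label{eq:upper}
\norm{\calA(Y)}_2\le6\fro Y\qquad\text{whenever }\rank Y\le4r .
\end{equation}
The matrix $\Phi_\beta(X)$ has the same column space as $X$, so points of $\calS_\beta$ have rank at most $2r$. The upper bound in the theorem follows from \eqref{eq:lift} and \eqref{eq:upper}.

For the lower bound, put $\rho=e^{-24/\gamma}$, $\ell=\lfloor\gamma r/4\rfloor$ and $p=(1+\gamma/4)d$. Then
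\[
\beta\le\frac{\rho^3\sqrt\gamma}{16}\le\frac{\rho^3}8\sqrt{\frac{\ell+1}r},\qquad
d+2\ell(n_1+1)\le p,\qquad m-p\ge\frac{3\gamma m}8 .
\]
By Propositions \ref{pro:approx} and \ref{pro:cover}, at most $(r+1)(27/\rho)^p$ balls of radius $2\rho$ cover $\calS_\beta$. Hence $\calS_\beta$ contains a $4\rho$-net of at most this size.

For a fixed unit $Y$, the Chernoff bound for the $\chi^2$ distribution gives
\[
\mathbb P\bigl[\norm{\calA(Y)}_2\le25\rho\bigr]\le(25\sqrt e\,\rho)^m\le(42\rho)^m .
\]
The probability that this occurs at some point of the net is at most
\[
(2\cdot27\cdot42)^m\rho^{m-p}\le e^{8m}e^{-9m}=e^{-m}.
\]
Outside the two exceptional events, \eqref{eq:upper} gives $\norm{\calA(Y)}_2\ge25\rho-6\cdot4\rho=\rho$ on all of $\calS_\beta$. Now use \eqref{eq:lift} and $\rho\beta=e^{-99/\gamma}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:model}]
Fix an operator satisfying the inequalities of Theorem \ref{thm:dimfree}. By Kirszbraun's theorem, its restriction to $\Omega$ and the inverse of that restriction extend to the whole spaces with the same Lipschitz constants. Call the extensions $\calF$ and $\mathcal D$. For every $X\in\Omega$,
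\[
\fro{\mathcal D(\calF(X_0)+e)-X}\le\kappa\bigl(9\fro{X_0-X}+\norm e_2\bigr).
\]
The triangle inequality finishes the proof.
\end{proof}

\subsection{Proof of the Lower Bound for All Sizes}

We use the following standard facts about complex cobordism $MU^*$.
\begin{itemize}
\item A complex vector bundle has an Euler class, which is multiplicative in direct sums and vanishes if the bundle has a nowhere zero section. Its sphere bundle has a Gysin sequence.
\item The Euler class of a tensor product of line bundles is given by a formal group law, and this law is universal \cite{Quillen}.
\item Let $\Gamma=(S^1)^a\times\{\pm1\}^2$, and let $t_1,\dots,t_a,x,z$ be the Euler classes of its coordinate characters $\tau_1,\dots,\tau_a,\chi,\zeta$. Then
\[
MU^*(B\Gamma)=MU^*[[t_1,\dots,t_a,x,z]]/\bigl([2](x),[2](z)\bigr),
\]
where $[2]$ is doubling in the formal group. This ring lies in even degrees \cite{Land}.
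\end{itemize}

We specialize to one formal group law. Let $\mathbb Z_2$ be the $2$-adic integers, and put
\[
D=\mathbb Z_2[[x,y]]/\bigl(xy(x+y)-2\bigr),\qquad z=-x-y .
\]
The relation is not in the square of the maximal ideal. So $D$ is a complete regular local ring, and hence a unique factorization domain. The elements $x,y,z$ are pairwise nonassociate primes, and $2=-xyz$. We write $\doteq$ for equality up to a unit. The next three lemmas are proved in Appendix \ref{app:algebra}.

\begin{lemma}\label{lem:fgl}
There are a formal group law $F$ over $D$, an element $\alpha\in D$, and a series $\xi(t)=t^2+O(t^3)$ with the following properties:
\begin{enumerate}
\item $c+_Fc=0$ and $\xi(c)=-c^2$ for $c\in\{x,y,z\}$, and $x+_Fz=y$.
\item $t+_Ft\doteq2t+\alpha\xi(t)+\xi(t)^2$.
\item $(s+_Ft)(s-_Ft)\doteq\xi(s)-\xi(t)$. In particular, $(t+_Fc)^2\doteq c^2+\xi(t)$ for $c\in\{x,y,z\}$.
\item $\xi(t+_Fz)=-(z^2+\xi(t))/(1+z\xi(t))$.
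\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:toeplitz}
Let $h\ge1$ and $q\ge K\ge1$. The matrix $T=\bigl[\binom{-q}{h+i-j}\bigr]_{0\le i,j<K}$ is nonsingular, and
\[
\nu(\det T)\le K\left(3+\log_2\frac{q+h}K\right).
\]
\end{lemma}

\begin{lemma}\label{lem:residue}
Let $v\ge0$, $b\ge1$ and $q\ge2b$ be integers, and put $k=v+\lfloor\log_2(b+q)\rfloor$. If $k<b$, then $2^vz^{b+q-2-3k}$ does not belong to the ideal $(x^b,y^q)$ of $D$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
All implied constants are absolute. Put $\Lambda=\log_2(2n_2/r)$ and
\begin{gather*}
a=\lfloor r/2\rfloor,\qquad b=\lfloor(n_1-1)/2\rfloor,\qquad b'=\lfloor n_2/2\rfloor,\qquad q=b+b',\\
K=3a+2,\qquad h=b-K,\qquad M=\lceil m/2\rceil .
\end{gather*}
Since $\Omega$ contains a linear space of dimension $rn_2$, invariance of domain gives $m\ge rn_2$. If $h\le0$, then $n_1=O(r)$ and this bound suffices. So assume $h\ge1$.

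With $T$ as in Lemma \ref{lem:toeplitz}, define
\[
v=a\bigl(3+\nu(\det T)\bigr),\qquad k=v+\lfloor\log_2(b+q)\rfloor .
\]
Both numbers are $O(r^2\Lambda)$, because $r\le K\le3r$ and $b+q\le2n_2$. Since $2(b+q)\ge2n_1+n_2-5$, it is enough to prove
\begin{equation}\label{eq:goal}
M\ge r(b+q)-O(r^2\Lambda).
\end{equation}
Set $\sigma=1$ if $r$ is odd and $k<b$, and set $\sigma=0$ otherwise. Let $r'=2a+\sigma\le r$.

\medskip
\emph{Step 1: an equivariant map without zeros.}
For $U,G\in\R^{2b\times r'}$ and $W\in\R^{2b'\times r'}$, let
\[
X(U,G,W)=(U+G)(\tilde U+W)^T .
\]
Here $\tilde U$ is $U$ padded with zeros to $2b'$ rows, and the product is padded with zeros to an element of $\Omega$. We have
\begin{equation}\label{eq:diff}
X(U,G,W)-X(U,-G,-W)=2\bigl(UW^T+G\tilde U^T\bigr).
\end{equation}
If $U$ has full column rank, $U^TG=0$ and $(G,W)\ne0$, then \eqref{eq:diff} is nonzero, since its two terms have orthogonal column spaces. In that case injectivity gives
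\[
f(U,G,W):=\calF(X(U,G,W))-\calF(X(U,-G,-W))\ne0 .
\]

For $1\le i\le a$, regard columns $2i-1$ and $2i$ of $U$ as the real and imaginary parts of a vector $u_i\in\C^{2b}$. If $\sigma=1$, call the last column $u_0$. Define $g_i$ and $w_i$ from $G$ and $W$ in the same way. Let $\calM$ be the product of spheres given by $\norm{u_i}_2=1$ for all $i$ and $\fro G^2+\fro W^2=1$.

Let $\Gamma$ act on $u_i$ by $\tau_i$, on $(g_i,w_i)$ by $\tau_i\zeta$, on $u_0$ by $\chi$, and on $(g_0,w_0)$ by $\chi\zeta$. The matrix $X(U,G,W)$ is unchanged when $U,G,W$ are multiplied on the right by a common orthogonal matrix. Hence $f$, viewed as a map into $\C^M$, transforms by $\zeta$.

The functions in Table \ref{tab:euler} together form an equivariant map from $\calM$ to a complex representation of $\Gamma$. If all entries other than $f$ vanish, then $U$ has orthogonal nonzero columns and $U^TG=0$, so $f\ne0$. The map therefore has no zero.

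\begin{table}[htbp]
\renewcommand{\arraystretch}{1.25}
\centering
\begin{tabular}{llll}
\hline
Components & Range ($1\le i,j\le a$) & Characters & Euler class, up to a unit\\
\hline
$f$ & & $\zeta$ ($M$ times) & $z^M$\\
$u_i^Tu_i$ & all $i$ & $\tau_i^2$ & $2t_i+\alpha\xi_i+\xi_i^2$\\
$u_i^Tu_j,\ u_i^*u_j$ & $i<j$ & $\tau_j\tau_i^{\pm1}$ & $\xi_j-\xi_i$\\
$u_i^Tg_j,\ u_i^*g_j$ & all $i,j$ & $\zeta\tau_j\tau_i^{\pm1}$ & $z^2+\xi_i+\xi_j+z\xi_i\xi_j$\\
\hline
$u_0^Tu_i$ (listed twice) & all $i$ & $\chi\tau_i$ (twice) & $x^2+\xi_i$\\
$u_0^Tg_i,\ u_i^Tg_0$ & all $i$ & $\chi\zeta\tau_i$ (twice) & $y^2+\xi_i$\\
$u_0^Tg_0$ & & $\zeta$ & $z$\\
\hline
\end{tabular}
\caption{The equivariant map. The last three rows are present only if $\sigma=1$. The last column is computed from Lemma \ref{lem:fgl}, with $\xi_i=\xi(t_i)$.}
\label{tab:euler}
\end{table}

\medskip
\emph{Step 2: an ideal membership.}
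By Step 1, the Euler class of the target representation vanishes on the Borel construction $E\Gamma\times_\Gamma\calM$. We claim that it lies in the ideal of $MU^*(B\Gamma)$ generated by the Euler classes of the spheres that form $\calM$. Here we view $u_0$ as a vector in $\C^b$, and $(g_0,w_0)$ as a vector in $\C^q$.

The spheres of $u_1,\dots,u_a$ give a space equivalent to $(\C P^{2b-1})^a\times B\{\pm1\}^2$. Its cobordism ring is $R=MU^*(B\Gamma)/(t_1^{2b},\dots,t_a^{2b})$, which lies in even degrees. If $\sigma=1$, adjoin the sphere of $u_0$. By the Gysin sequence, the even part of the new ring is $R/(x^b)$. Finally, adjoin the sphere of $(G,W)$. The kernel of this last pullback consists of the multiples of its Euler class, and an even class in the kernel has an even cofactor. This proves the claim.

By universality and Lemma \ref{lem:fgl}(1), there is a ring homomorphism $MU^*(B\Gamma)\to D[[t_1,\dots,t_a]]$ that induces $F$ and preserves the symbols $t_i,x,z$. Under it, $t_i^{2b}\doteq\xi_i^b$, and the Euler class of the last sphere becomes, up to a unit,
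\[
y^{\sigma q}\prod_i(z^2+\xi_i)^q .
\]
By Table \ref{tab:euler}, the Euler class of the target becomes, up to a unit,
\[
z^{M+\sigma}P(\xi)\prod_i(2t_i+\alpha\xi_i+\xi_i^2),
\]
where
\[
P(\xi)=\prod_{i<j}(\xi_j-\xi_i)\ \prod_{i,j}(z^2+\xi_i+\xi_j+z\xi_i\xi_j)\ \prod_i\bigl((x^2+\xi_i)(y^2+\xi_i)\bigr)^\sigma .
\]

Let $D'=D$ if $\sigma=0$, and $D'=D/(x^b)$ if $\sigma=1$. Since $\xi(t)=t^2+O(t^3)$, the ring $D'[[t]]/(t_i^{2b})$ is free over $D'[\xi]/(\xi_i^b)$. The squarefree monomials in the $t_i$ form a basis. Taking the coefficient of $t_1\cdots t_a$ in the ideal membership gives
\begin{equation}\label{eq:member}
2^az^{M+\sigma}P(\xi)=y^{\sigma q}\,Q(\xi)\prod_i(z^2+\xi_i)^q\qquad\text{in }D'[\xi]/(\xi_1^b,\dots,\xi_a^b)
\end{equation}
for some polynomial $Q$ over $D'$.

\medskip
\emph{Step 3: eliminating the $\xi_i$.}
The element $z$ is not a zero divisor in $D'$, so $D'\subset D'[1/z]$. Substituting $\xi_i=z^2\eta_i$ in \eqref{eq:member} gives
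\[
2^az^{M+\sigma-2aq}P(z^2\eta)\prod_i(1+\eta_i)^{-q}\equiv y^{\sigma q}Q(z^2\eta)\pmod{\eta_1^b,\dots,\eta_a^b}.
\]
Consider the monomials in which every exponent lies between $h$ and $h+K-1=b-1$. On the right, their coefficients belong to $y^{\sigma q}z^{2ah}D'$.

The polynomial $P$ has degree at most $(a-1)+2a+2\sigma<K$ in each variable. So, on the left, the vector of these coefficients is $T^{\otimes a}$ applied to the coefficient vector of $2^az^{M+\sigma-2aq}P(z^2\eta)$. Multiply by the $a$th tensor power of the adjugate of $T$. For every coefficient $P_{\mathbf j}$ of $P$, we obtain
\[
2^a(\det T)^a\,z^{M+\sigma-2aq+2|\mathbf j|}P_{\mathbf j}\in y^{\sigma q}z^{2ah}D' .
\]
For $\mathbf j=(0,1,\dots,a-1)$, we have $P_{\mathbf j}=z^{2a^2}(xy)^{2a\sigma}$, which divides $2^{2a}z^{2a^2}$. Odd integers are units of $D$. Therefore
\begin{equation}\label{eq:final}
2^vz^L\in y^{\sigma q}D',\qquad L=M+\sigma+3a^2-a-2a(q+h).
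\end{equation}
Note that $M=L+2a(b+q)-O(r^2)$.

\medskip
\emph{Step 4: conclusion.}
Suppose $r$ is even. Then $\sigma=0$. The prime $z$ divides $2$ exactly once, so \eqref{eq:final} gives $L\ge-v$. This proves \eqref{eq:goal}.

Suppose $r$ is odd and $k<b$. Then $\sigma=1$. If $L\le b+q-2-3k$, multiplying \eqref{eq:final} by a nonnegative power of $z$ contradicts Lemma \ref{lem:residue}. So $L>b+q-2-3k$, which proves \eqref{eq:goal}.

Finally, suppose $r$ is odd and $k\ge b$. Then $\sigma=0$ and $r'=r-1$. Since $2b+1\le n_1$, we may append a row $w^T$ to $X(U,G,W)$, where $w\in\R^{2b'}$. Include $w$ in the last sphere, with character $\zeta$, and negate it along with $G$ and $W$ in the definition of $f$. The rank is at most $r$, and Step 1 remains valid. The only change in Steps 2 and 3 is an additional factor $z^{b'}$ in the Euler class of the last sphere. Hence $L\ge b'-v$. Since $b+q=b'+2b\le b'+2k$, this again proves \eqref{eq:goal}.

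The asymptotic formula for $m^\star$ follows by combining this bound with Theorem \ref{thm:exactupper}.
\end{proof}

\subsection{Proof of the Exact Lower Bound}

\begin{proof}[Proof of Theorem \ref{thm:exactlower}]
Cohomology in this proof has coefficients modulo $2$; see \cite{MS} for Stiefel--Whitney classes. Let $S$ be the tautological bundle over the Grassmannian $\mathrm{Gr}$ of $r$-planes in $\R^{n_1}$, and put
\[
\calE=\operatorname{Sym}^2S\ \oplus\ \operatorname{Hom}(S,S^\perp)\ \oplus\ S^{\oplus n_2}.
\]
Its projective bundle $\mathbb P(\calE)$ is a closed connected manifold of dimension $d^\star-1$. The last two summands model the tangent space of $\Omega$ at a matrix of rank $r$. The first summand is the additional contribution of the singularities.

\medskip
\emph{Step 1: a characteristic number.}
Let $\omega$ be the first Stiefel--Whitney class of the tautological line bundle on $\mathbb P(\calE)$. By the projective bundle formula,
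\[
\bigl\langle\omega^{d^\star-1},[\mathbb P(\calE)]\bigr\rangle=\bigl\langle w(\calE)^{-1},[\mathrm{Gr}]\bigr\rangle .
\]
We have $\calE\oplus\bigwedge^2S\cong S^{\oplus(n_1+n_2)}$. In terms of the Stiefel--Whitney roots $x_0,\dots,x_{r-1}$ of $S$, this gives
\[
w(\calE)^{-1}=\prod_{i<j}(1+x_i+x_j)\prod_i(1+x_i)^{-n_1-n_2}.
\]
A symmetric series $g$ evaluates on $[\mathrm{Gr}]$ to the coefficient of $\prod_ix_i^{n_1-1-i}$ in $g\prod_{i<j}(x_i+x_j)$. Indeed, this extracts the coefficient of the Schur polynomial that represents a point.

Modulo $2$, the product $\prod_{i<j}(x_i+x_j)(1+x_i+x_j)$ is the Vandermonde determinant of the elements $x_i(1+x_i)$. The characteristic number is therefore
\begin{equation}\label{eq:det}
\det\Bigl[\,[x^{n_1-1-i}]\ x^j(1+x)^{j-n_1-n_2}\Bigr]_{0\le i,j<r}=\Delta
\end{equation}
modulo $2$. By assumption, $\omega^{d^\star-1}\ne0$.

\medskip
\emph{Step 2: a cover of degree one.}
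Consider tuples $(u_i,v_i)_{i=1}^r$ in which the $u_i\in\R^{n_1}$ are orthonormal and each $v_i$ is a unit vector orthogonal to $S=\operatorname{span}(u_1,\dots,u_r)$. The $v_i$ need not be orthogonal to each other. Attach fiber coordinates
\[
\phi=(\lambda_i,\mu_i,w_i)_{i=1}^r\in(\R\times\R\times\R^{n_2})^r .
\]
Take the quotient by the finite group generated by permutations of the indices and by the sign changes
\[
(u_i,\mu_i,w_i)\mapsto-(u_i,\mu_i,w_i),\qquad (v_i,\mu_i)\mapsto-(v_i,\mu_i).
\]
This group acts freely on the tuples. The quotient is thus a vector bundle $\widehat\calE$ over a closed manifold. Its total space has dimension
\[
rn_1-\frac{r(r+1)}2+r(n_1-r-1)+r(n_2+2)=d^\star .
\]
Map $\widehat\calE$ to $\calE$ by
\[
(u,v,\phi)\mapsto\Bigl(S;\ T=\sum_i\lambda_iu_iu_i^T,\ \ N=\sum_i\mu_iv_iu_i^T,\ \ W=\sum_iu_iw_i^T\Bigr).
\]
This map is linear and injective on fibers. It induces a smooth map $\pi:\mathbb P(\widehat\calE)\to\mathbb P(\calE)$ that respects the tautological line bundles.

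If $T$ has simple spectrum on $S$ and $N$ annihilates no eigenvector of $T$, there is exactly one preimage. These conditions define a nonempty open set, so $\pi$ has degree one modulo $2$. Hence
\begin{equation}\label{eq:height}
(\pi^*\omega)^{d^\star-1}\ne0 .
\end{equation}

\medskip
\emph{Step 3: a map to $\Omega$ that separates antipodal points.}
We first choose $2r$ linearly independent vectors $p_i,q_i\in\R^{n_2}$, depending continuously on the tuple.

If $r=1$, take $p_1=u_1$ and $q_1=v_1$, padded with zeros. If $n_2\ge2rn_1$, start with the orthonormal vectors $(u_i,0)$ and $(0,u_i\otimes u_i\otimes v_i)$ in $\R^{n_1}\oplus(\R^{n_1})^{\otimes3}$. As the tuple varies, their linear combinations fill a semialgebraic cone of dimension at most $2r(n_1-1)+2r\le n_2$. By Lemma \ref{lem:generic}, some linear map to $\R^{n_2}$ annihilates no nonzero point of this cone. Let $p_i$ and $q_i$ be the images of the two vectors under that map.

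In both cases $u_ip_i^T+v_iq_i^T$ is invariant under the sign changes. Fix $\theta>0$ so small that $\theta\norm{p_i}_2<1/\sqrt{2r}$ for all tuples.

For $\lambda,\mu\in\R$, define
\[
E_i(\lambda,\mu)=[u_i,v_i]\begin{pmatrix}\sqrt{\lambda^2+\mu^2}+\lambda&\mu\\ \mu&\sqrt{\lambda^2+\mu^2}-\lambda\end{pmatrix}[u_i,v_i]^T .
\]
The middle matrix has determinant zero, so $E_i$ has rank at most one. With $s_i=\norm{w_i}_2$, put
\[
X(\phi)=\sum_{i=1}^rE_i(s_i+\lambda_i,\mu_i)\Bigl(u_iw_i^T+\theta\bigl(u_ip_i^T+v_iq_i^T\bigr)\Bigr).
\]
This expression is invariant under the finite group. It therefore defines a continuous map $\widehat\calE\to\Omega$.

We claim that $Z=X(\phi)-X(-\phi)$ is nonzero on the unit sphere bundle, where $\sum_i(\lambda_i^2+\mu_i^2+s_i^2)=1$. Let $\rho_i^\pm=\sqrt{(s_i\pm\lambda_i)^2+\mu_i^2}$. Direct multiplication gives
\[
\Pi_S^\perp Z=\theta\sum_iv_i\bigl(2\mu_ip_i+(\rho_i^+-\rho_i^--2\lambda_i)q_i\bigr)^T .
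\]
Suppose $Z=0$. Independence of the $p_i$ and $q_i$ forces $\mu_i=0$ and $|s_i+\lambda_i|-|s_i-\lambda_i|=2\lambda_i$ for every $i$. The second equation says that $|\lambda_i|\le s_i$. Under these conditions,
\[
Z=4\sum_iu_i\bigl(s_iw_i+\theta\lambda_ip_i\bigr)^T .
\]
Some index has $s_i\ge1/\sqrt{2r}$. For that index, $\norm{s_iw_i}_2=s_i^2>\theta|\lambda_i|\norm{p_i}_2$. Since the $u_i$ are orthonormal, $Z\ne0$. This contradiction proves the claim.

\medskip
\emph{Step 4: conclusion.}
If $\calF$ is continuous and injective, then $\phi\mapsto\calF(X(\phi))-\calF(X(-\phi))$ is odd and nowhere zero on the unit sphere bundle of $\widehat\calE$. It induces a map $\mathbb P(\widehat\calE)\to\R P^{m-1}$ that respects the tautological line bundles. Hence $(\pi^*\omega)^m=0$, and \eqref{eq:height} gives $m\ge d^\star$. The reverse inequality for $m^\star$ is Theorem \ref{thm:exactupper}.
\end{proof}

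\begin{proof}[Proof of Corollary \ref{cor:sizes}]
In the first case, $\Delta=\pm\binom{3\cdot2^t+1}{2^t}$, which is odd by Lucas's theorem.

In the second case, put $l=2^t$. Then $n_1+n_2$ is an odd multiple of $l$, so
\[
(1+x)^{-n_1-n_2}\equiv1+x^l\pmod{2,\ x^{2l}} .
\]
The exponents $n_1-1-i$ in \eqref{eq:det} lie in $[l,2l)$, while $x^j(1+x)^j$ has degree less than $l$. Modulo $2$, the $(i,j)$ entry is therefore $[x^{r-1-i}]\,x^j(1+x)^j$. This is $0$ if $i+j>r-1$ and $1$ if $i+j=r-1$. Thus $\Delta$ is odd.
\end{proof}

\section{Conclusions}
For $2r\le n_1\le n_2$ and $r=o(n_2)$, the optimal sample complexity of stable recovery from continuous measurements is asymptotic to $r(2n_1+n_2)$. Any fixed oversampling of this number gives dimension-free Lipschitz constants. Under the hypotheses of Theorem \ref{thm:exactlower}, the optimum is exactly $d^\star$.

For general sizes, our bounds differ by $O(r^2\log(n_2/r))$, so they do not determine the asymptotic optimum when $r$ is proportional to $n_2$. The constants in Theorem \ref{thm:dimfree} are large, and we do not provide an efficient decoder.

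\appendix

\section{Proofs of the Secant Set Bounds}\label{app:secant}

\begin{proof}[Proof of Proposition \ref{pro:approx}]
Let $X\ne X'$ be in $\Omega$. Put $P=|X|$, $P'=|X'|$, $H=P-P'$, $Z=X-X'$ and $Y=[H,\beta Z]$. By homogeneity, assume $\fro Z=1$. Write $\eta=\fro H$, so that $\fro Y^2=\eta^2+\beta^2$.

It suffices to find a point of $\Sigma_\ell$ within $\rho\fro Y$ of $Y$. Indeed, projecting $Y/\fro Y$ onto the ray through that point gives the required point of $\Sigma_\ell\cap\calB$.

If $\eta\ge\beta/\rho$, take $[H,0]$, which belongs to $\Sigma_\ell$ with $S=\{0\}$. So assume that
\begin{equation}\label{eq:small}
\eta<\frac\beta\rho\le\frac{\rho^2}8\sqrt{\frac{\ell+1}r}\le\frac\rho2 .
\end{equation}
Let $\tau=\rho/(4\sqrt r)$. Let $S$ be spanned by the eigenvectors of $P$ with eigenvalue greater than $\tau$, and let $j=\dim S$. Since $P^2=XX^T$,
\[
\fro{\Pi_S^\perp X}=\fro{\Pi_S^\perp P}\le\frac\rho4,\qquad \fro{\Pi_S^\perp X'}=\fro{\Pi_S^\perp P'}\le\frac\rho4+\eta .
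\]
Hence $\fro{\Pi_S^\perp Z}\le\rho$.

Split $H=H'+H''$, where $H'$ retains the $\ell$ eigenvalues of $H$ that are largest in modulus. By \eqref{eq:small},
\[
\norm{H''}_2\le\frac{\eta}{\sqrt{\ell+1}}\le\frac{\rho\tau}2 .
\]
The matrix $N=P-H''=P'+H'$ has rank at most $r+\ell$. Write all matrices in blocks with respect to $S\oplus S^\perp$. Since $P$ is block diagonal, $N_{21}=-H''_{21}$ and $N_{11}\succeq\frac\tau2I$. So $E=N_{21}N_{11}^{-1}N_{12}$, taken to be $0$ if $j=0$, satisfies
\[
\fro E\le\frac2\tau\norm{H''}_2\fro{H''}\le\rho\eta .
\]
The Schur complement $N_{22}-E$ has rank at most $r+\ell-j$. Consequently,
\[
H_{22}+E=H'_{22}+P_{22}-(N_{22}-E)
\]
has rank at most $\ell+(r-j)+(r+\ell-j)=2(r+\ell-j)$. Thus $[H+(0\oplus E),\ \beta\Pi_SZ]\in\Sigma_\ell$. Its squared distance from $Y$ is at most $\rho^2\eta^2+\rho^2\beta^2=\rho^2\fro Y^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:dim}]
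For each $j$, the admissible triples $(S,H,W)$ form a closed semialgebraic set. The Grassmannian is compact, so the projection that forgets $S$ has closed semialgebraic image. The cone $\Sigma_0$ is the union of these $r+1$ images.

The subspace $S$ and the block $H_{21}$ each have $j(n_1-j)$ parameters. The matrix $W$ has $jn_2$, and $H_{11}$ has $j(j+1)/2$. The block $H_{22}$ is symmetric of size $n_1-j$ and has rank at most $k=2(r-j)\le n_1-j$. It therefore has $k(n_1-j)-k(k-1)/2$ parameters. The total is
\[
d_j=2r(n_1-j)+jn_2+\frac{j(j+1)}2-2(r-j)^2+(r-j).
\]
For $j<r$, we have $d_{j+1}-d_j=n_2+2r-3j-2>0$. So the maximum is $d_r=d^\star$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:cover}]
Let $[H,W]\in\Sigma_\ell\cap\calB$, with associated subspace $S$ of dimension $j$. Put $k=2(r+\ell-j)$. Let the columns of $U$ be an orthonormal basis of $S$, and set $G=U^TW$ and $B=(\Pi_S^\perp+\frac12\Pi_S)HU$. By the spectral theorem, $\Pi_S^\perp H\Pi_S^\perp=V\Theta V^T$, where $V\in\R^{n_1\times k}$ has orthonormal or zero columns and $\Theta$ is diagonal with $\fro\Theta\le1$. Then
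\begin{equation}\label{eq:param}
[H,W]=\bigl[\,UB^T+BU^T+V\Theta V^T,\ UG\,\bigr].
\end{equation}
The parameters lie in the unit ball of the norm
\[
\max\{\norm U_2,\norm V_2,\fro B,\fro G,\fro\Theta\},
\]
in a space of dimension
\[
p_j=2jn_1+jn_2+k(n_1+1)\le d+2\ell(n_1+1).
\]
On that ball, the right side of \eqref{eq:param} is Lipschitz with constant $2+2+3+2=9$. By the volume bound, the ball has a $\rho/9$-net of size at most $(27/\rho)^{p_j}$. Summing over $0\le j\le r$ proves the proposition.
\end{proof}

\section{Proofs of the Algebraic Lemmas}\label{app:algebra}

\begin{proof}[Proof of Lemma \ref{lem:fgl}]
Put $\alpha=x^2+xy+y^2$. Then $x,y,z$ are the three roots of $c^3-\alpha c+2$. Let $F$ be the formal group law of the elliptic curve
\[
\mathsf Y^2+\alpha\mathsf X\mathsf Y+\mathsf Y=\mathsf X^3,
\]
whose discriminant $\alpha^3-27$ is a unit. This curve is the model used by Rezk \cite{Rezk}.

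We use the coordinates $t=-\mathsf X/\mathsf Y$ and $w=-1/\mathsf Y$ of \cite[Ch.~IV]{Sil}. The series $w(t)$ and the formal inverse $\bar t$ satisfy
\[
w=t^3+\alpha tw+w^2,\qquad \bar t=\frac t{\alpha t+w-1}.
\]
Define $\xi(t)=w/t=1/\mathsf X$. Then $\xi(t)=t^2+O(t^3)$ and $\xi(\bar t)=\xi(t)$.

(1) For $t=c\in\{x,y,z\}$, the equation for $w$ has the solution $w=-c^3$, which is its only solution in the maximal ideal. Hence $\xi(c)=-c^2$ and $\bar c=c$. So $x,y,z$ are the three points of order two on the curve over the fraction field of $D$. It follows that $x+_Fz=y$.

(2) The equation for $w$ reads $t^2+(\alpha\xi+\xi^2)t-\xi=0$. The two roots of this quadratic are $t$ and $\bar t$, so $t+\bar t=-\alpha\xi-\xi^2$. In every formal group law, $s-_Ft\doteq s-t$. Therefore
\[
t+_Ft\doteq t-\bar t=2t+\alpha\xi+\xi^2 .
\]

(3) Subtracting the quadratic relation for $s$ gives
\begin{align*}
(s+_Ft)(s-_Ft)\doteq(s-\bar t)(s-t)&=s^2+\bigl(\alpha\xi(t)+\xi(t)^2\bigr)s-\xi(t)\\
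&=\bigl(\xi(s)-\xi(t)\bigr)\bigl(1-\alpha s-s\xi(s)-s\xi(t)\bigr).
\end{align*}
The last factor is a unit.

(4) Put $e_c=-c^{-2}$. After completing the square over the fraction field, the curve is
\[
\tilde{\mathsf Y}^2=(\mathsf X-e_x)(\mathsf X-e_y)(\mathsf X-e_z).
\]
A line of slope $\lambda$ through $(e_z,0)$ meets the curve again at the roots $\mathsf X_1,\mathsf X_2$ of $(\mathsf X-e_x)(\mathsf X-e_y)-\lambda^2(\mathsf X-e_z)$. Evaluate this quadratic at $e_z$, and use $x+y+z=0$ and $xyz=-2$. This gives
\[
(\mathsf X_1-e_z)(\mathsf X_2-e_z)=(e_z-e_x)(e_z-e_y)=\frac{2z^2+xy}{xyz^4}=\frac{1-z^3}{z^4}.
\]
Take $\mathsf X_1=1/\xi$ and $\mathsf X_2=1/\xi'$, where $\xi=\xi(t)$ and $\xi'=\xi(t+_Fz)$. Clearing denominators gives $z^2+\xi+\xi'+z\xi\xi'=0$, as required.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:toeplitz}]
The number $(-1)^k\binom{-q}k$ is the complete symmetric polynomial of degree $k$ evaluated at $q$ ones. The Jacobi--Trudi and hook-content formulas \cite[Ch.~I]{Mac}, applied to a $K\times h$ rectangle, give
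\[
|\det T|=\prod_{i=1}^K\prod_{j=1}^h\frac{q+j-i}{i+j-1}\ne0 .
\]
Fix $s\ge1$, and count the factors divisible by $2^s$ in the numerator and in the denominator. A run of $2^s$ consecutive values of $i$ contributes exactly $h$ to both counts. For any single $i$, the counts differ by at most one. So the numerator count exceeds the denominator count by at most $\min(2^s,K)$. The numerator count is zero if $2^s>q+h$. Hence
\[
\nu(\det T)\le\sum_{s\ge1:\ 2^s\le q+h}\min(2^s,K)\le2K+K\left(1+\log_2\frac{q+h}K\right).\qedhere
\]
\end{proof}

The last lemma is a version, in the ring $D$, of the computation behind Davis's nonimmersion theorem \cite{Davis84}.

\begin{proof}[Proof of Lemma \ref{lem:residue}]
Let $\varphi=xy(x+y)$. Define an additive map $\mathcal R:\mathbb Z_2[[x,y]]\to\mathbb Q_2/\mathbb Z_2$ by the finite sum
\[
\mathcal R(g)=\sum_{i\ge0}2^{-i-1}\,[x^{b-1}y^{q-1}]\,(g\varphi^i).
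\]
It vanishes on multiples of $x^b$ and of $y^q$. For a multiple $(2-\varphi)g$, the sum telescopes to $[x^{b-1}y^{q-1}]g\in\mathbb Z_2$. So $\mathcal R$ descends to $D/(x^b,y^q)$.

The exponent $b+q-2-3k$ is positive, since $q\ge2b$ and $k<b$. By homogeneity, only the term $i=k$ contributes to
\[
\mathcal R\bigl(2^vz^{b+q-2-3k}\bigr)=\pm2^{v-k-1}\binom{b+q-2-2k}{b-1-k}.
\]
The binomial coefficient is nonzero. By Kummer's theorem, its $2$-adic valuation is at most $\lfloor\log_2(b+q)\rfloor=k-v$. The displayed value is therefore not in $\mathbb Z_2$.
\end{proof}

\end{document}
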